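# Efficient Inference with a Glassy Prior: Weak Recovery at Every Signal Strength in the Planted Spin Glass on Random Cubic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planted spin glass on random 3-regular graphs, with a signal drawn from the antiferromagnetic Ising model on the same graph. When this prior breaks replica symmetry, simulations by Dell'Abate and Budzynski suggest that inference from weak observations is hard. We prove that this is not the case for weak recovery. At every finite coupling in the glassy phase and every positive signal strength, a polynomial-time spectral algorithm attains a non-vanishing overlap with the signal. The reason is that the prior stays critical throughout this phase: its correlations at distance $r$ decay at exactly the Kesten–Stigum exponential rate $2^{-r/2}$. The proofs assume no cavity ansatz. They are specific to degree three, and we do not claim that the overlap obtained is Bayes-optimal.

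## I. Introduction

Correlations in a signal give the statistician additional information. They can also give the posterior a rugged landscape, in which that information may be out of reach of efficient algorithms. The conflict is sharpest when the prior is itself a spin glass.

Dell'Abate and Budzynski [1] proposed a minimal model for this question. The signal is a sample of an Ising model with coupling $\kappa$ on a random regular graph, and each edge reveals the relative sign of its endpoints through a channel of strength $\beta$. They computed a phase diagram for degree three. On the antiferromagnetic side, their reconstruction threshold decreases to zero as $\kappa$ approaches the replica symmetry breaking (RSB) point $\kappa_{\rm rsb}$ of the prior.

Beyond that point they left the nature of the small-$\beta$ region open. Their dominant approximate cavity solution has no overlap with the signal, and Belief Propagation (BP) often fails to converge. They suggested that the region is hard, and that a sufficiently glassy prior makes inference more difficult than no structure at all.

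We settle the weak-recovery question in this region, for degree three. **For every $\kappa\le\kappa_{\rm rsb}$, the threshold for polynomial-time weak recovery is $\beta=0$.** The authors of [1] attribute the vanishing of the threshold at $\kappa_{\rm rsb}$ to a diverging susceptibility. We prove that such a divergence persists at all lower positive temperatures, and we construct an algorithm that exploits it.

Section II defines the problem and reviews earlier work. Section III states the results and explains the mechanism. Section IV discusses what remains open. The appendices contain the proofs.

## II. Set-up of the Problem

### A. Definition of the model

#### 1. Signal and observations

Let $G=(V,E)$ be a uniformly random 3-regular graph on $N$ vertices, with $N$ even. Given $G$, the signal $s\in\{\pm1\}^N$ and the observations $J\in\{\pm1\}^E$ have laws

$$P_\kappa(s)\propto\prod_{(i,j)\in E}e^{\kappa s_is_j},\qquad P_\beta(J\mid s)=\prod_{(i,j)\in E}\frac{e^{\beta J_{ij}s_is_j}}{2\cosh\beta}.$$

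We take $\kappa<0$ and put $\theta=\tanh|\kappa|$, so that each edge has prior weight proportional to $1-\theta s_is_j$. The RSB transition occurs at $\kappa_{\rm rsb}=-\operatorname{atanh}(1/\sqrt2)$ [2]. Thus $\kappa\le\kappa_{\rm rsb}$ means $1/\sqrt2\le\theta<1$.

#### 2. Relation with previous works

At $\kappa=0$ this is the censored block model, with threshold $\tanh\beta=1/\sqrt2$. Spectral methods for censored and stochastic block models use non-backtracking walks and the Bethe Hessian [3,4]. Our algorithm belongs to this family. Counting negative Bethe Hessian eigenvalues and then trimming the resulting subspace also appears in [5]. Those works treat independent labels. For the antiferromagnet on random regular graphs, the recent counting algorithms of [6] cover the replica symmetric phase and stop at $\kappa_{\rm rsb}$.

The closest counterpart of our criticality theorem is Toulouse's marginality identity for the Sherrington–Kirkpatrick model, established through the work of Lopatto [7] and Pei [8]. Their proofs rely on the Parisi equation. On sparse graphs, marginal stability is a prediction of the full RSB cavity theory [9,10].

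We use the hierarchical messages of Mézard and Parisi [11]. Their free energy formula was recently proved for diluted models with Poisson degrees [12,13], and a more abstract variational formula for regular graphs is in [14]. We prove the cubic version that we need. Its upper bound follows the interpolation method [15–17]. Its lower bound combines the Aizenman–Sims–Starr scheme [18] with a hierarchical form of pinning [19].

### B. Estimators

An estimator $\hat\sigma\in\{\pm1\}^N$ may use $G,J,\kappa,\beta$ and independent randomness. Its overlap is $\mathrm O(s,\hat\sigma)=N^{-1}\sum_i s_i\hat\sigma_i$. The global sign of $s$ cannot be identified, so *weak recovery* means that $|\mathrm O|$ stays above a positive constant with probability tending to one (w.h.p.).

## III. Results

### A. Phase diagram

**Theorem 1.** *On random 3-regular graphs, for every $-\infty<\kappa\le\kappa_{\rm rsb}$ and every $\beta>0$, there are $q=q(\kappa,\beta)>0$ and a randomized polynomial-time estimator such that*

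$$\mathbb P\big(|\mathrm O(s,\hat\sigma)|\ge q\big)\longrightarrow1 .$$

Hence, for $\beta>0$, no part of region 5 in the phase diagram of [1] is impossible or hard for weak recovery. For $0<\tanh\beta<1/\sqrt2$, every glassy prior in this family allows efficient recovery at a signal strength that is insufficient for the uniform prior.

### B. A detailed picture of the glassy region

#### 1. The prior is critical

For a function $\varphi$ of the spins along a path of fixed length, consider its average over all non-backtracking paths of that length in $(G,s)$.

**Theorem 2.** *On random 3-regular graphs with $-\infty<\kappa\le\kappa_{\rm rsb}$, each such average converges in probability to a constant $[\varphi]$. Put $C_r=(-1)^r[s_0s_r]$ and $\hat C_r=C_r+C_{r+1}$.*

*(i) We have $C_r\ge0$. There are $c,C>0$, depending only on $\kappa$, such that for all $r\ge0$,*

$$c\,2^{-r/2}\le\hat C_r\le C(r+1)2^{-r/2}.$$

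*(ii) There are numbers $\zeta_k\to0$, depending only on $\kappa$, such that for all $a,b\ge0$ and $k\geq 2$,*

$$\big|(-1)^{a+b}[s_{-a}s_0s_ks_{k+b}]-C_aC_b\big|\le\zeta_k\,\hat C_a\hat C_b .$$

The main content is the lower bound in (i). Suppose that correlations decayed faster. Small fluctuations of the cavity messages would then contract, so the RSB hierarchy would have to begin with a jump. At a vertex of degree three, optimality of the Parisi parameter of that jump implies $I_1\ge I_0/2$. Here $I_r$ is the mutual information between two messages separated by $r$ vertices. We show that $(I_r)$ is a moment sequence. Therefore $I_{2r}\ge4^{-r}I_0$, which contradicts the assumed decay.

#### 2. From criticality to an algorithm

For $2t^2=1-\eta$, Theorem 2(i) gives a diverging susceptibility:

$$\Gamma=1+3\sum_{r\ge1}2^{r-1}t^rC_r\ \ge\ c/\eta. \tag{1}$$

We perturb the non-backtracking operator, with a small amplitude $\varepsilon$, by products of observations along paths of a fixed length $k$. If $k$ is large, a margin $\eta$ equal to a small multiple of $\varepsilon$ keeps the noise subcritical. By Theorem 2(ii), the relative effect of the signal is of order $\varepsilon\Gamma$, which is then large.

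The associated Bethe Hessian therefore has only $o(N)$ negative eigenvalues, and their eigenspace carries macroscopic information about $s$. A second spectral step extracts an estimator from it.

## IV. Discussion and Perspectives

On cubic graphs, the glassy phase of the prior is a critical phase, and this makes arbitrarily weak observations usable. The convergence failures of BP reported in [1] do not reflect a computational barrier to weak recovery.

Our theorems do not determine the Bayes-optimal overlap, whether it can be reached efficiently, or the pure-state structure of the posterior. The constants in the algorithm are not optimized. Larger degrees are not treated: Lemma 7 uses that the Bethe functional is a cubic polynomial, and Proposition 8 uses that three messages meet at a vertex.

## Appendix A: Hierarchical cavity messages

Unless stated otherwise, the constants $c,C>0$ depend only on $\theta$. They never depend on the number of RSB levels.

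### 1. Nested averages

Consider random *coordinates* $x_1,\dots,x_n$ with *exponents* $0<m_1\le\dots\le m_n\le1$. For a function $X$ of the coordinates, put

$$X_n=X,\qquad X_{l-1}=\frac1{m_l}\ln\mathbb E\big[e^{m_lX_l}\mid x_{<l}\big],\qquad\mathcal NX=X_0 .$$

An exponent $0$ stands for an ordinary expectation. Consecutive coordinates with equal exponents can be merged.

The *tilt by $X$* multiplies the $l$-th transition law by $e^{m_l(X_l-X_{l-1})}$. Write $X_{[t]}=X_l$ for the last $l$ with $m_l\le t$. Summation by parts shows that, on the coordinates with exponent at most $u$, the tilt has density

$$\exp\int_0^u\big(X_{[u]}-X_{[t]}\big)\,dt. \tag{A1}$$

We use three properties. In the last two, $|X|,|Y|\le K$.

- **(N1)** $\mathcal N(X+Y)$ equals $\mathcal NX$ plus the nested average of $Y$ under the tilt by $X$.
- **(N2)** $|\mathcal NX-\mathcal NY|\le C_K\mathbb E|X-Y|$.
- **(N3)** Moving each exponent by at most $\delta$, while preserving their order, changes $\mathcal NX$ by at most $C_K\delta$.

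Property (N1) follows by backward induction. For (N2), the derivative of $\mathcal N$ is a tilted expectation, and the density (A1) is bounded. For (N3), differentiation gives $|\partial_{m_l}\mathcal NX|\le C_K\mathbb E\operatorname{Var}(X_l\mid x_{<l})$. These terms have a bounded sum, because

$$\mathbb E[e^{2X_l}\mid x_{<l}]\ge e^{2X_{l-1}}+\operatorname{Var}(e^{X_l}\mid x_{<l}).$$

### 2. The space of messages

A *message* $\mu$ is such a system together with a spin $\sigma=\pm1$ determined by its coordinates. The *conditional message* $\mu_t$ is obtained by conditioning on the coordinates with exponent at most $t$. Different messages are run independently, with their coordinates interleaved by exponent.

The message $\lambda^{(h)}$ is a single coin with mean $h$ and exponent $1$. We write $o=\lambda^{(0)}$ and $\pm=\lambda^{(\pm1)}$. A message is *binary* if its law is the tilt of the uniform law on $\{\pm1\}^n$ by some function $U$, with $m_n=1$ and $\sigma=x_n$. Any positive transition probabilities $p_l$ arise in this way, from $U=\sum_l m_l^{-1}\ln p_l$.

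Define

$$\langle\mu,\lambda\rangle=-\mathcal N\ln(1-\theta\sigma\sigma'),\qquad \mathcal V(\mu^1,\mu^2,\mu^3)=\mathcal N\ln\frac12\sum_{s=\pm1}\prod_{a=1}^3(1-\theta s\sigma^a).$$

The cavity update $\mu\circ\lambda$ runs $\mu$, $\lambda$ and a final fair coin $s$ of exponent $1$. It is tilted by $\ln[(1-\theta s\sigma)(1-\theta s\sigma')]$ and outputs $s$. By (N1),

$$\mathcal V(\mu^1,\mu^2,\mu^3)=\mathcal V(\mu^1,\mu^2,o)-\langle\mu^1\circ\mu^2,\mu^3\rangle. \tag{A2}$$

We extend these operations multilinearly to finite linear combinations of messages.

The series of $-\ln(1-y)$ and of $1-(1-y)^p$, for $0<p\le1$, have nonnegative coefficients. Expanding level by level, for $|Y|\le\theta$, gives

$$-\mathcal N\ln(1-Y)=\sum_Tc_T\,\mathbb E\prod_{a\in T}Y^a,\qquad c_T\ge0,\qquad\sum_{|T|=j}c_T=\frac1j. \tag{A3}$$

Here $T$ is a genealogy of $|T|$ replicas, which share coordinates until they branch and are conditionally independent afterwards. Distinct replicas never share a coordinate of exponent $1$. The last identity in (A3) follows by taking $Y$ constant.

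Put $M_T(\mu)=\mathbb E\prod_{a\in T}\sigma^a$. On any common list of exponents,

$$\langle\mu,\lambda\rangle=\sum_Tc_T\theta^{|T|}M_T(\mu)M_T(\lambda). \tag{A4}$$

This kernel is positive semidefinite, and we denote by $\mathcal H$ the Hilbert space it generates. Messages form a bounded subset of $\mathcal H$, the message $o$ is its origin, and the mean spin is a bounded linear functional. Combinations whose coefficients sum to zero, which we call *differences*, are dense.

**Lemma 1.**

*(a) On differences, $\Lambda_\mu h=\mu\circ h$ defines a self-adjoint operator with $\|\Lambda_\mu\|\le\gamma:=\sqrt\theta<1$.*

*(b) If $\mu$ and $\lambda$ are coupled one transition at a time, then $|M_T(\mu)-M_T(\lambda)|\le2|T|\,\mathbb P(\sigma\ne\sigma')$. Hence $\|\mu-\lambda\|\le C\,\mathbb P(\sigma\ne\sigma')$.*

*(c) The set of messages is precompact, and binary messages are dense in it.*

*(d) If $\mu^l$ are the conditional messages given increasing initial segments of coordinates, then $\sum_l\mathbb E\|\mu^{l+1}-\mu^l\|^2\le C$.*

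*(e) Split the coordinates of $\mu$ into an initial part with exponents $\le u$ and a remainder with exponents $\ge u$. Let $\mu'$ be the conditional message given the initial part. If $\mu^*$ has all its exponents $\ge u$, then $\|\mu-\mu^*\|^2\le C\,\mathbb E\|\mu'-\mu^*\|$.*

*Proof.* (a) By (A2), $\langle\Lambda_\mu h,h'\rangle=-\mathcal V(\mu,h,h')$, which is symmetric. The sequence $\|\Lambda_\mu^nh\|$ is bounded and log-convex, so $\|\Lambda_\mu\|\le1$. Now multiply every output spin by an independent coin of mean $\sqrt\theta$, and apply this bound with $\sqrt\theta$ in place of $\theta$. The result is

$$|\mathcal V(\mu,h,h)|\le\sum_Tc_T\theta^{3|T|/2}M_T(h)^2\le\sqrt\theta\,\|h\|^2 .$$

(b) Sample the replicas from the coupled system and use a union bound.

(c) By (N3), rounding exponents up to a grid of mesh $\delta$ moves a message by $O(\sqrt\delta)$. On a fixed grid, messages are described by iterated probability laws on $\{\pm1\}$. These form a compact space on which the kernel is continuous. Finitely supported laws are dense in it, and they can be approximated using binary coordinates with positive probabilities.

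(d) Fix $T$. Apart from at most $|T|$ steps at which $T$ branches, $M_T(\mu^l)$ evolves as a product of at most $|T|$ bounded martingales. Its expected sum of squared increments is therefore bounded by a polynomial in $|T|$. Insert this in (A4).

(e) For any message $\lambda$, compare the nested averages of $-\langle\lambda_u,\mu'\rangle$ and $-\langle\lambda_u,\mu^*\rangle$. Property (N2) gives $|\langle\lambda,\mu-\mu^*\rangle|\le C\,\mathbb E\|\mu'-\mu^*\|$. Take $\lambda=\mu$ and $\lambda=\mu^*$. ∎

### 3. The Bethe functional

A *trial law* $\nu$ is a finite convex combination of messages. Drawing a message from it is a quenched choice, that is, a coordinate of exponent $0$. Put

$$B(\nu)=\mathcal V(\nu,\nu,\nu)+\tfrac32\|\nu\|^2,\qquad\Phi=\inf_\nu B(\nu).$$

By (A2), $B$ is Lipschitz on trial laws. For a difference $h$,

$$B(\nu+h)=B(\nu)-3\langle\nu\circ\nu-\nu,h\rangle+3\langle h,(\tfrac12-\Lambda_\nu)h\rangle+\mathcal V(h,h,h). \tag{A5}$$

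**Lemma 2.** *If $\nu_j$ asymptotically minimizes $B$ over a convex set of trial laws closed under $\circ$, then $\|\nu_j\circ\nu_j-\nu_j\|\to0$.*

*Proof.* Take $h=t(\nu_j\circ\nu_j-\nu_j)$ in (A5). Let $j\to\infty$ and then $t\downarrow0$. ∎

Without qualification, a *minimizing sequence* is one with $B(\nu_j)\to\Phi$.

## Appendix B: Free entropy and local statistics of the prior

We work in the configuration model and put $Z=2^{-N}\sum_s\prod_{(i,j)}(1-\theta s_is_j)$. The graph is simple with probability bounded away from zero, so convergence in probability transfers to $G$.

**Proposition 3.** $N^{-1}\mathbb E\ln Z\to\Phi$.

### 1. Upper bound

We need a slightly more general bound. Take finite spin systems $g$ with positive weights and a total of $n$ free half-edges, and match these half-edges uniformly. Let $\mathcal V_g(\nu)$ be the nested average of the log-partition function of $g$, with an independent copy of $\nu$ attached to each half-edge. Then

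$$\mathbb E\ln Z\le\sum_g\mathcal V_g(\nu)+\frac n2\|\nu\|^2+o(n). \tag{B1}$$

To prove this, let $f(a,b,c)$ be the expected nested average with $a$ random edges, $b$ random half-edges attached to copies of $\nu$, and $c$ extra edges joining two fresh copies of $\nu$. Suppose that $n'$ half-edges remain free. In the tilted system, let $Q_T$ be the average of $\prod_{a\in T}\sigma_i^a$ over them.

By (A3), the increments of $f$ in its three arguments are, up to $O(1/n')$, the sums of $-c_T\theta^{|T|}$ against $\mathbb EQ_T^2$, $M_T(\nu)\mathbb EQ_T$ and $M_T(\nu)^2$. Therefore

$$f(a,b+1,c)\ge\tfrac12f(a+1,b,c)+\tfrac12f(a,b,c+1)-C/n'.$$

Iterate from $(0,n-\lceil n^{2/3}\rceil,0)$ until $b=0$, choosing between the two terms by fair coins. The number $2a+b$ performs a simple random walk. W.h.p. we have $n'\ge n^{2/3}/2$ throughout, and the walk ends with $a,c=n/2+o(n)$.

The initial value of $f$ is $\sum_g\mathcal V_g(\nu)+o(n)$. The final value is $\mathbb E\ln Z-\frac n2\|\nu\|^2+o(n)$. This proves (B1). Taking single vertices for the systems $g$ gives the upper bound in Proposition 3.

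### 2. Lower bound

*Perturbation.* Fix $L$ and put $m_l=l/L$ and $m_{L+1}=1$. Choose countable sets $\mathcal T_1\supset\dots\supset\mathcal T_L=\mathcal T_{L+1}$, with $\mathcal T_l$ dense among the messages with exponents in $\{m_l,\dots,1\}$. For $\lambda\in\mathcal T_l$ and rational $\varepsilon\in(0,1)$, we require $\mathcal T_l$ to contain the *dilution* of $\lambda$. This message uses a first coordinate of exponent $m_l$ to become $\lambda$ with probability $\varepsilon$, and $o$ otherwise.

Take any graph with $M$ free half-edges, carrying spins $\sigma_1,\dots,\sigma_M$. A *probe* $x=(i,\lambda)$ joins $\sigma_i$ by an edge to a fresh copy of $\lambda$, without using up the half-edge. At each level $l\le L$, add a Poisson process of probes with rate $T$ on the time interval $[0,1]$. The index $i$ is uniform, and $\lambda$ has a fixed law of full support on $\mathcal T_l$.

Choose independent uniform times $t_l$. The coordinates of exponent $m_l$ are, in order:

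1. the level-$l$ probes arriving before $t_l$;
2. the other level-$l$ probes;
3. the internal coordinates of exponent $m_l$ of all probes.

The spins of the graph come last. Tilt by the total log-weight. Let $\mathcal P_l$ record everything up to item 1 of level $l$, and let $\mathcal P_{L+1}$ record everything. Let $\mu_i^l$ be the conditional message of $\sigma_i$ given $\mathcal P_l$. In the next two steps, $o(1)$ means convergence in probability as $T\to\infty$ at fixed $L$, uniformly in the graph.

*Decorrelation.* For a level-$l$ probe put $w_l(x)=e^{-m_l\langle\mu_i^l,\lambda\rangle}$. This is the exponential of $m_l$ times the conditional nested average of its log-weight. Define $w_l(x,x')$ in the same way for two probes.

As a function of $t_l$, the quantity $w_l(x)$ is a bounded martingale under the tilted law. A probe $x'$ arrives with intensity $Tw_l(x')$ relative to its base law, and the martingale then jumps to $w_l(x,x')/w_l(x')$. The expected sum of squared jumps is bounded. So, for independent probes from the base law,

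$$\mathbb E|w_l(x,x')-w_l(x)w_l(x')|^2\le C/T. \tag{B2}$$

For $\lambda\in\mathcal T_{l+1}$ put $f_i=e^{-m_{l+1}\langle\mu_i^{l+1},\lambda\rangle}$. We claim that

$$M^{-1}\big\|\operatorname{Cov}\big((f_i)_{i\le M}\mid\mathcal P_l\big)\big\|_{\rm op}=o(1). \tag{B3}$$

For $l=L$ this follows from (B2), applied to a coin with nonzero mean.

For $l<L$ we have $w_l=\mathbb E'(\mathbb E''w_{l+1})^p$ with $p=m_l/m_{l+1}$. Here $\mathbb E''$ integrates item 1 of level $l+1$, and $\mathbb E'$ integrates items 2 and 3 of level $l$. Let $x,x'$ attach the dilution of $\lambda$ to $i$ and $j$, so that $w_{l+1}(x)=1+\varepsilon(f_i-1)$. Using (B2) at level $l+1$ and expanding gives

$$w_l(x,x')-w_l(x)w_l(x')=p\varepsilon^2\big[\mathbb E'\operatorname{Cov}''(f_i,f_j)+p\operatorname{Cov}'(\mathbb E''f_i,\mathbb E''f_j)\big]+O(\varepsilon^3)+o(1).$$

Apply (B2) at level $l$, and then let $\varepsilon\to0$. The matrix in brackets has Frobenius norm $o(M)$. It dominates $p$ times the covariance matrix in (B3), which proves the claim.

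*Cavity increments.* For independent uniform $i,j,k$, put $A_l=\mathcal V(\mu_i^l,\mu_j^l,\mu_k^l)$. Then $A_{L+1}$ is the log-weight of a new vertex joined to these half-edges.

By (B3), $f_i$ is asymptotically uncorrelated, given $\mathcal P_l$, with any bounded variable that does not depend on the index $i$. Use (A2), and approximate $\mu_j^{l+1}\circ\mu_k^{l+1}$ by a finite net from Lemma 1(c). In $\mathbb E[e^{m_{l+1}A_{l+1}}\mid\mathcal P_l]$ we can then replace $\mu_i^{l+1}$ by a conditionally independent copy, at cost $o(1)$. We do the same for $\mu_j^{l+1}$.

The step from $\mathcal P_l$ to $\mathcal P_{l+1}$ involves the exponents $m_l$ and $m_{l+1}$. With common or independent copies, replacing the first by the second changes the nested average of $A_{l+1}$ by at most

$$d_l=\frac CL\sum_{a=i,j,k}\mathbb E\big[\|\mu_a^{l+1}-\mu_a^l\|^2\mid\mathcal P_l\big].$$

With independent copies and the true exponents, this nested average is exactly $A_l$. Hence $A_l$ equals the nested average of $A_{l+1}$ along the common path, plus a $\mathcal P_l$-measurable error of size $2d_l+o(1)$.

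We have $\sum_ld_l\le C$ surely, and $\mathbb E\sum_ld_l\le C/L$ by Lemma 1(d). Move all the errors inside the nested average and apply (N2), first to the bounded $o(1)$ terms and then to the others. Finally, lower the exponent of the very first step from $1/L$ to $0$, using (N3).

The mean increment $v$ for adding a vertex is thus $\mathbb E\mathcal V(\nu,\nu,\nu)+O(1/L)+o(1)$, where $\nu=M^{-1}\sum_i\mu_i^1$. In the same way, the mean increment $e$ for adding an edge is $-\mathbb E\|\nu\|^2+O(1/L)+o(1)$. Therefore

$$v-\tfrac32e\ge\Phi-O(1/L)-o(1). \tag{B4}$$

*Telescoping.* Let $F(N,M)$ be the expected perturbed nested average for a uniform partial matching on $N$ vertices with $M$ free half-edges. Let $v(N,M)$ and $e(N,M)$ be the corresponding mean increments.

Using up at most three half-edges changes the probe intensities by $O(T/M)$. Adding a vertex produces the next ensemble, apart from a bounded modification with probability $O(M/N)$. Up to errors $O_{L,T}(1/M+M/N)$, it follows that

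$$F(N+2,M)-F(N,M)=v(N,M)+v(N+1,M-3)-\sum_{a=0}^2e(N+2,M-2a).$$

Average over the admissible pairs with $N\le N_0$ and $M_0\le M\le2M_0$. The increments are bounded, so the shifts contribute only boundary terms. The free half-edges and probes change the free entropy by an amount independent of $N$. Use (B4), and send $N_0,M_0,T,L$ to infinity in this order. Proposition 3 follows. ∎

### 3. Local statistics

Attach independent copies of $\nu$ to a path so that all its vertices have degree three. Let $\mathbb E_\nu$ denote expectation under the resulting tilted law, averaged over the quenched choices.

**Proposition 4.** *The empirical path average $\bar\varphi$ converges in probability to a constant $[\varphi]$. Moreover $\mathbb E_{\nu_j}\varphi\to[\varphi]$ for every minimizing sequence.*

*Proof.* Here constants may depend on $\varphi$. Choose $\lfloor\delta N\rfloor$ independent uniform non-backtracking paths, and multiply the weight by $e^{\varepsilon\varphi}$ on each. Call the new partition function $Z_\varepsilon$.

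Reveal only the chosen paths. In expectation, all but $O(\delta^2N)+o(N)$ of them are simple and disjoint from the others. The remaining half-edges are matched uniformly. For an unperturbed path $g$ with $n$ vertices, Lemma 2 and (A2) give

$$\mathcal V_g(\nu_j)+\frac{n+2}2\|\nu_j\|^2=n\Phi+o_j(1).$$

So (B1) yields

$$N^{-1}\mathbb E\ln Z_\varepsilon\le\Phi+\delta\varepsilon\,\mathbb E_{\nu_j}\varphi+C(\delta\varepsilon^2+\delta^2)+o_j(1)+o_N(1).$$

On the other hand, convexity in the choice of paths gives

$$\mathbb E\ln Z_\varepsilon\ge\mathbb E\ln Z+\mathbb E\ln\sum_sP_\kappa(s)e^{\lfloor\delta N\rfloor\varepsilon\bar\varphi}.$$

The last logarithm changes by $O(1)$ under an edge switching, so it concentrates on the scale $N$. Take $\delta=\varepsilon^2$. Proposition 3 and Markov's inequality give $\bar\varphi\le\mathbb E_{\nu_j}\varphi+C\varepsilon$ w.h.p., for all large $j$. Apply the same argument to $-\varphi$. ∎

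## Appendix C: Stability analysis

### 1. Monotone messages

A binary message is *monotone* if its function $U$ is supermodular, and *symmetric* if $U$ is even. Reversing all the signs in a message preserves supermodularity. Hence a tree with monotone messages attached is supermodular in the staggered gauge, which we use below. In particular, $\circ$ preserves both properties. Conditional messages $\mu_t$ with $t<1$ remain monotone.

Marginals of log-supermodular functions are log-supermodular [20]. So all partial nested averages $U_l$ are supermodular, and $\mathbb P(x_l=1\mid x_{<l})$ increases with $x_{<l}$. The coordinates are therefore increasing functions of independent uniform variables. By Harris's inequality, increasing functions are positively correlated, also after conditioning on an initial segment.

The next lemma is a version of Newman's covariance bound [21].

**Lemma 5.** *In a monotone system, let $f$ be increasing.*

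*(a) Let $\xi_t$ be the conditional messages of a spin $s$. Suppose that $|\Psi(\xi)-\Psi(\tilde\xi)|\le\int\|\xi_t-\tilde\xi_t\|\,\varpi(dt)$ for a finite measure $\varpi$. Then*

$$|\operatorname{Cov}(f,\Psi)|\le C\,\varpi([0,1])\operatorname{Cov}(f,s).$$

*(b) Let $g,\varphi$ be bounded functions of two spins $s,s'$, and let $D$ be the density of the tilt by $\varphi$. Then $|\operatorname{Cov}(f,gD)|\le C\operatorname{Cov}(f,s+s')$, where $C$ also depends on the bounds for $g$ and $\varphi$.*

*Proof.* Put $a_t=\mathbb E[s\mid\text{coordinates of exponent}\le t]$. Two ordered pasts admit an ordered coupling of their futures. By Lemma 1(b), their conditional messages differ by at most $C$ times the difference of $a_t$. Thus $C\int a_t\,d\varpi\pm\Psi$ are both increasing. Apply Harris's inequality, and note that its conditional version gives $\operatorname{Cov}(f,a_t)\le\operatorname{Cov}(f,s)$.

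Part (b) is proved in the same way, using (A1) and applying (N2) to the coupled futures. ∎

For a chain of monotone messages, put $\mathcal A\lambda=\mu^r\circ(\cdots\circ(\mu^1\circ\lambda))$. Its linear part is $A=\Lambda_{\mu^r}\cdots\Lambda_{\mu^1}$. Let $\chi(A)$ be the absolute difference between the mean spins of $\mathcal A(+)$ and $\mathcal A(-)$.

**Lemma 6.** *$c\,\chi(A)\le\|A\|\le C\chi(A)$, uniformly in the chain and its length.*

*Proof.* The first inequality holds because the mean spin is a bounded functional.

Let $U^\lambda$ be the log-weight of the chain with end message $\lambda$, and let $x$ denote the coordinates outside $\lambda$. Then $U^\lambda-U^-$ increases with $x$. This property passes to partial nested averages. When a coordinate of $\lambda$ is integrated, that is immediate. When some $x_l$ is integrated, it follows from (N1) and the monotonicity of the transitions of $U^-$. Likewise, $U_l^\lambda-U_l^+$ decreases with $x$.

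So $\mathcal A\lambda$ can be coupled between $\mathcal A(-)$ and $\mathcal A(+)$, one transition at a time. Lemma 1(b) gives

$$\|\mathcal A\lambda-\mathcal A\lambda'\|\le C\chi(A). \tag{C1}$$

Put $\delta_h=\lambda^{(h)}-\lambda^{(-h)}$. The coupling also gives $|M_T(A\delta_1)|\le|T|\chi(A)$. In the expansion (A4) of $\langle\delta_{1/2},A\delta_1\rangle$, the one-replica term has modulus $\theta\chi(A)$, and the other terms sum to at most a third of this. Hence $\chi(A)\le C|\langle\delta_{1/2},A\delta_1\rangle|$.

The adjoint of a chain is the reversed chain. Together with (C1), this yields $\chi(A'A)\le C\chi(A'^*)\chi(A)$. For $Q=A^*A$ we get $\chi(Q)\le C\chi(A)^2$, and $\chi(Q^n)\le(C\chi(Q))^n$ when $n$ is a power of two. By (C1), $\|Q^nh\|\le C_h\chi(Q^n)$ for a dense set of $h$. The spectral theorem now gives $\|A\|^2=\|Q\|\le C\chi(A)^2$. ∎

Let $\mathcal S$ be the set of trial laws supported on symmetric monotone messages.

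**Lemma 7.** $\inf_{\mathcal S}B=\Phi$.

*Proof.* First, $\Phi$ is approached by single symmetric binary messages. Indeed, join a minimizing sequence to its spin reversal by a segment. Along it, $B$ is a cubic with equal end values and, by Lemma 2, asymptotically zero end derivatives. So the midpoints are minimizing. By (N3) and Lemma 1(c), a midpoint is approximated by a binary message whose coordinates are all multiplied by an initial fair sign of very small exponent. This message is symmetric.

Now let $\nu_j$ asymptotically minimize $B$ over $\mathcal S$, and fix $\lambda\in\mathcal S$. By Lemma 2, for fixed $n$ the vector

$$h=\big((1+\Lambda_{\nu_j})/2\big)^n(\lambda-\nu_j)$$

is within $o(1)$ of $\mathcal S-\nu_j$. So (A5) gives $\langle h,(\frac12-\Lambda_{\nu_j})h\rangle\ge-o(1)$. Every limit point $\omega$ of the spectral measures of $\lambda-\nu_j$ thus satisfies $\int(\frac12-x)(1+x)^{2n}\omega(dx)\ge0$ for all $n$. This forces $\omega((\frac12,1])=0$, that is,

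$$(\Lambda_{\nu_j}-\tfrac12)_+(\lambda-\nu_j)\to0. \tag{C2}$$

Property (C2) extends to the closed affine hull of $\mathcal S$. This hull contains every symmetric binary message. To see this, fix the exponents. The map from even functions $U$ to $\mathcal H$ is real analytic, since its Gram kernel is jointly analytic. The strictly supermodular even functions form a nonempty open set. Hence any bounded linear functional that is constant on $\mathcal S$ is constant on the whole image.

Finally, let $\mu$ be a symmetric binary message and put $p(t)=B(\nu_j+t(\mu-\nu_j))$. Every cubic satisfies

$$p(1)-p(0)=\tfrac23p'(0)+\tfrac13p'(1)+\tfrac16p''(0).$$

By Lemma 2 and (C2), $B(\mu)\ge\inf_{\mathcal S}B-C\|\mu\circ\mu-\mu\|$. Let $\mu$ run through a minimizing sequence. ∎

### 2. Marginal stability

For independent $\mu^i\sim\nu$, put $a_r(\nu)=\mathbb E\|\Lambda_{\mu^r}\cdots\Lambda_{\mu^1}\|$.

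**Proposition 8.** *If $\theta\ge1/\sqrt2$, then for each $r$ some minimizing sequence in $\mathcal S$ satisfies $\liminf_j a_r(\nu_j)\ge2^{-r/2}$.*

*Proof.* Suppose not. Since $a_r$ is submultiplicative, there are $K$, $\varepsilon_0>0$ and $\rho<1/\sqrt2$ such that

$$a_r(\nu)\le K\rho^r\quad\text{for all }r\text{ and all }\nu\in\mathcal S\text{ with }B(\nu)\le\Phi+\varepsilon_0. \tag{C3}$$

*Step 1: small fluctuations contract.* For $0\le u<1$, let $v_u(\nu)$ be the variance in $\mathcal H$ of $\mu_u$, including the choice $\mu\sim\nu$. Let $\nu'$ result from $r$ iterations of $\nu\mapsto\nu\circ\nu$. We claim that, after decreasing $\varepsilon_0$, there are $r$ and $\eta>0$, independent of $u$, such that every $\nu$ as in (C3) satisfies

$$v_u(\nu)\le\eta\ \Longrightarrow\ v_u(\nu')\le v_u(\nu)/2. \tag{C4}$$

In this step, $o(1)$ refers to $\eta,\varepsilon_0\to0$ at fixed $r$. Apply Lemma 1(e) with $\mu^*$ a typical value of $\mu_u$. It shows that every $\mu_t$ with $t\le u$ is within $o(1)$ of $\nu$ in mean square.

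The conditional message of $\nu'$ is a tree product of $2^r$ messages $\mu_u^i$. The nested average of a tree is $C$-Lipschitz in each leaf, by (N1). So (A1) bounds the density of the leaves, relative to their product law, by

$$\prod_ie^{Y_i},\qquad Y_i=C\int_0^u\|\mu_u^i-\mu_t^i\|\,dt .$$

The $Y_i$ are independent and bounded, with mean $o(1)$. It suffices to bound the variance under the product law reweighted by $\prod_ie^{Y_i}$, whose normalization is $1+o(1)$.

Apply the Efron–Stein inequality to this product law. Resampling leaf $i$ changes the root by a chain operator $A_i$, independent of that leaf, applied to the change in the leaf. The side messages of this chain are monotone, and they are close to $\nu$ by Lemma 2. Since $\chi$ is Lipschitz in each side message, Lemma 6 gives $\mathbb E\|A_i\|^2\le Ca_r(\nu)^2+o(1)$. Therefore

$$v_u(\nu')\le\big(CK^2(2\rho^2)^r+o(1)\big)v_u(\nu),$$

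which proves (C4).

*Step 2: the hierarchy begins with a jump.* Call $u$ *rigid* if $v_u\to0$ along some minimizing sequence in $\mathcal S$. The map $\nu\mapsto\nu'$ preserves minimizing sequences. By (C4), if $u$ is not rigid, then $\liminf v_u\ge\eta$ along every such sequence. Let $u_0$ be the supremum of the rigid values, or $0$ if there are none.

Suppose that $u_0=1$. By Lemma 1(e) and (N3), some minimizing sequence then concentrates on a single coin, which is $o$ by symmetry. A chain of $r$ copies of $o$ has $\chi=2\theta^r$. This contradicts (C3) and Lemma 6. So $u_0<1$.

Let $\pi$ be a finitely supported law on binary messages with exponents $\ge u$. Write $[\pi]_u$ for the message that first draws from $\pi$, using a coordinate of exponent $u$. Call a sequence $(\pi_j,u_j)$ *admissible* if $0<u_j\to u_0$ and $\|[\pi_j]_{u_j}-\nu_j\|\to0$ for some minimizing sequence $\nu_j\in\mathcal S$.

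There is an admissible sequence with $\operatorname{Var}\pi_j\ge\eta/2$. If $u_0>0$, choose rigid values $u_j^-\to u_0$ and values $u_j\downarrow u_0$ with $u_j>u_0$. Choose minimizing $\nu_j$ with $v_{u_j^-}(\nu_j)\to0$ and $v_{u_j}(\nu_j)\ge\eta/2$, and let $\pi_j$ be the law of $\mu_{u_j}$. Then $[\pi_j]_{u_j}$ is $\nu_j$ with all smaller exponents raised to $u_j$. Raising those above $u_j^-$ costs $o(1)$ by (N3), and raising the others then costs $o(1)$ by Lemma 1(e). If $u_0=0$, (N3) alone suffices.

*Step 3: mutual information along a chain.* Fix $(\pi,u)$ and put $\mu=[\pi]_u$. Let $W_r(\lambda,\lambda')$ be the nested average for a chain of $r$ vertices, with side messages $\mu$ and end messages $\lambda,\lambda'$. Thus $W_0=-\langle\lambda,\lambda'\rangle$. By (A2), $W_r$ equals $-\langle\lambda',\Lambda_\mu^r\lambda\rangle$ plus a function of $\lambda$ and a function of $\lambda'$.

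Let $I_r(\pi,\pi')$ be $u^{-2}$ times the mutual information of the two ends under the law proportional to $e^{uW_r}\pi\otimes\pi'$. Write $I_r=I_r(\pi,\pi)$.

The derivative of $u^{-1}\ln\mathbb Ee^{uX}$ is $u^{-2}$ times the relative entropy of the tilted law. Apply this when the exponent of one end, or of both ends, is lowered. With $h_\varepsilon=([\pi]_u-[\pi]_{u-\varepsilon})/\sqrt\varepsilon$, and $h'_\varepsilon$ defined from $\pi'$, we obtain

$$I_r(\pi,\pi')=\lim_{\varepsilon\downarrow0}\langle h'_\varepsilon,\Lambda_\mu^rh_\varepsilon\rangle .$$

The Cauchy–Schwarz and Jensen inequalities give

$$I_0(\pi,\pi')^2\le I_0(\pi,\pi)\,I_0(\pi',\pi'),\qquad I_{2r}\ge I_0\,(I_1/I_0)^{2r}. \tag{C5}$$

When a log-density is bounded, relative entropy is comparable to its mean square. So, uniformly in $u$, and with $\lambda,\lambda'$ independent samples of $\pi$ in the first bound,

$$I_0\ge c\,\mathbb E\langle\lambda-\mathbb E\lambda,\lambda'-\mathbb E\lambda'\rangle^2,\qquad I_r\le C\sup_{\lambda,\lambda'}\langle\lambda',\Lambda_\mu^r\lambda\rangle^2. \tag{C6}$$

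The first expectation is the squared Hilbert–Schmidt norm of the covariance of $\pi$. By Lemma 1(c), it is bounded below whenever the variance of $\pi$ is.

Let $I^*$ be the supremum of $\limsup I_0$ over admissible sequences. Step 2 and (C6) give $0<I^*<\infty$. By a diagonal argument, some admissible sequence has $I_0\to I^*$. Fix it and suppress the index $j$.

*Step 4: optimality of the exponent.* For $u\le t<1$, let $\pi^t$ be the law of $\mu_t$. The function $t\mapsto B([\pi^t]_t)$ is continuous and piecewise smooth. It is at least $\Phi$, and it equals $\Phi+o(1)$ at $t=u$. So its derivative is at least $-o(1)$ at some $t=u+o(1)$.

Passing from $(\pi,u)$ to $(\pi^t,t)$ preserves admissibility, by (N3). It also lowers $I_0$ by at most $O(t-u)$. Indeed, when $\pi^t$ is refined, mutual information cannot decrease, by data processing. Between refinements, $t^2I_0$ has uniformly bounded third derivative and vanishes to second order at $t=0$, so $I_0$ is uniformly Lipschitz. After renaming, we therefore have

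$$I_0\to I^*,\qquad\partial_uB([\pi]_u)\ge-o(1).$$

Now $u^2\partial_uB=D_3-\frac32D_2$. Here $D_3$ and $D_2$ are the relative entropies of the laws proportional to $e^{u\mathcal V}\pi^{\otimes3}$ and $e^{uW_0}\pi^{\otimes2}$, with respect to the product laws.

Their one-message marginals have densities proportional to $e^{-u\langle\lambda,\mu\circ\mu\rangle}$ and $e^{-u\langle\lambda,\mu\rangle}$. By Lemma 2, the relative entropies of these marginals differ by $o(u^2)$, so they cancel in $D_3-\frac32D_2$. The chain rule leaves

$$I_1+I_0(\pi',\pi)-\tfrac32I_0\ge-o(1),$$

where $\pi'$ is the law of $\lambda\circ\lambda'$ under $\pi^{\otimes2}$ reweighted by $e^{u\mathcal V(\lambda,\lambda',o)}$.

Since $[\pi']_u=\mu\circ\mu$, the sequence $(\pi',u)$ is admissible. By (C5), $I_0(\pi',\pi)\le I^*+o(1)$. Hence $I_1\ge I^*/2-o(1)$, and (C5) gives

$$I_{2r}\ge4^{-r}I^*-o(1).$$

On the other hand, $\|\mu-\nu_j\|\to0$ and $\|\Lambda_{\nu_j}^{2r}\|\le a_{2r}(\nu_j)$. By Lemma 1(a), (C3) and (C6), we get $I_{2r}\le CK^2\rho^{4r}+o(1)$. Since $\rho^4<1/4$, the two bounds are incompatible for large $r$. ∎

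## Appendix D: Correlations of the prior

We prove Theorem 2. Its limits exist by Proposition 4. By Lemma 7, they can be computed along any minimizing sequence in $\mathcal S$. We use the staggered gauge. Given the quenched choices, all spins are centered and positively correlated, so $C_r\ge0$.

### 1. Two-point function

An *open chain* is the path $-a,\dots,0$, with a copy of $\nu$ on every free half-edge except one at vertex $0$. Let $b_a=\mathbb Es_{-a}s_0$ in this system.

Regard one message at $-a$ as the end message of a chain of length $a+1$. By the comparison in the proof of Lemma 6, adding a field $\pm2|\kappa|$ at $-a$ has at least the effect of replacing that message by $\pm$. Let $D_\pm$ be the densities of these two tilts. Lemma 5(b) gives

$$\chi\le\operatorname{Cov}(s_0,D_+-D_-)\le C\operatorname{Cov}(s_0,s_{-a}).$$

By Lemma 6, $a_{a+1}(\nu)\le Cb_a$.

Next, close the chain with a vertex $1$ carrying two copies of $\nu$. Removing the edge $(0,1)$ is a tilt by a bounded function of $s_0,s_1$. Applying Lemma 5(b) in the closed system, with $f=s_{-a}$ and $g=s_0$, gives

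$$\limsup_jb_a(\nu_j)\le C\hat C_a. \tag{D1}$$

Proposition 8 now yields $\hat C_a\ge c\,2^{-a/2}$.

For the upper bound, let $A$ be the adjacency matrix, and let $A^{(r)}$ count non-backtracking paths of length $r$. Friedman's theorem [22] states that w.h.p. all eigenvalues of $A$ on $\mathbf1^\perp$ have modulus at most $2\sqrt2+o(1)$. The identity

$$\sum_{r\geq0}z^rA^{(r)}=(1-z^2)(1-zA+2z^2)^{-1} \tag{D2}$$

then gives $\|A^{(r)}|_{\mathbf1^\perp}\|\le C(r+1)2^{r/2}+o(1)$.

The empirical correlation at distance $r$ is thus the squared magnetization plus $O((r+1)2^{-r/2})$. Its limit is nonpositive for odd $r$. So the magnetization tends to zero, and the upper bound follows.

### 2. Four-point function

Split the path into a left open chain ending at $0$, a right open chain ending at $k$, and $n=k-1$ middle vertices. Let $\xi_t,\xi'_t$ be the conditional messages of the two open chains. Let $\mu_t^1,\dots,\mu_t^n$ be those of the middle side messages.

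Sum out the middle spins. By (A2), the conditional nested average of the connecting log-weight is

$$X_{[t]}=W_t-\langle\xi_t,p_t\rangle-\langle\xi'_t,p'_t\rangle-\langle\xi'_t,A_t\xi_t\rangle .$$

Here $W_t$ is its value with both ends equal to $o$. We have $p_t=\mu_t^1\circ(\cdots\circ(\mu_t^n\circ o))$, the message $p'_t$ is defined in the reverse order, and $\|A_t\|\le\gamma^n$.

By (A1), the joint law has density $\exp\int X_{[t]}\,\varsigma(dt)$ relative to the product law, where $\varsigma=\delta_1-dt$. Let $\mathbb E_{\rm mid}$ be expectation over the middle messages, reweighted by $\exp\int W_t\,d\varsigma$. Define

$$\phi(p)=\mathbb E_{\rm left}\Big[s_{-a}s_0\exp\Big(-\int\langle\xi_t,p_t\rangle\,d\varsigma\Big)\Big],$$

and define $\phi'(p')$ similarly on the right. The spin $s_0$ is a linear function of $\xi_1$. So Lemma 5(a) gives

$$|\phi(p)|\le Cb_a,\qquad|\phi(p)-\phi(\tilde p)|\le Cb_a\sup_t\|p_t-\tilde p_t\| .$$

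The function $\exp(-\int\langle\xi'_t,A_t\xi_t\rangle d\varsigma)-1$ is $O(\gamma^n)$. So are the total masses of its Lipschitz bounds in $\xi$, in $\xi'$, and for mixed differences. Applying Lemma 5(a) first on the left and then on the right gives

$$\mathbb E_\nu\,s_{-a}s_0s_ks_{k+b}=\mathbb E_{\rm mid}[\phi\phi']+O(\gamma^nb_ab_b). \tag{D3}$$

The middle law is uniformly mixing. To see this, condition on two realizations of its first $i$ messages. They affect the rest only through the message entering vertex $i+1$. If they agree in their last $j\ge0$ places, Lemma 1(a) shows that the two conditional laws of the rest have density ratio within $e^{\pm C\gamma^j}$.

Couple the two laws in blocks of length $\lfloor\sqrt n\rfloor$. Each block agrees with probability at least $c$. After one agreement, the whole remainder can be made to agree with probability $1-O(\gamma^{\sqrt n})$. Hence the first and last thirds are asymptotically independent as $n\to\infty$, uniformly in $\nu$.

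Up to $O(\gamma^{n/3})$, the messages $p$ and $p'$ depend only on these two thirds. So (D3) equals $\mathbb E_{\rm mid}\phi\;\mathbb E_{\rm mid}\phi'+o_k(1)b_ab_b$.

Repeat the argument without the factor $s_ks_{k+b}$. The right-hand factor is then a probability density and has mean one. This gives $\mathbb E_\nu s_{-a}s_0=\mathbb E_{\rm mid}\phi+o_k(1)b_a$, and symmetrically for $\phi'$. Proposition 4 and (D1) complete the proof of Theorem 2. ∎

## Appendix E: The spectral algorithm

We prove Theorem 1. Put $\tau=\frac12\tanh\beta$. On each edge, draw two signs $(j,j')$ with probability

$$\tfrac14\big(1+\tau^2jj'+\tfrac12J(j+j')\big).$$

Given $(G,s)$, all the new signs are independent, and each has mean $\tau$ times the product of the spins at the ends of its edge. We use the first copy in Sections 1–3 and the second in Section 4.

We condition on a pair $(G,s)$ for which the following hold, as they do w.h.p.:

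- Friedman's bound is satisfied.
- Path averages are close to their limits, and the magnetization is $o(1)$.
- Only $N^{o(1)}$ vertices have a cycle in their neighborhood of radius $O((\ln\ln N)^2)$.

### 1. A Bethe Hessian with path weights

Let $R$ be the reversal of directed edges, and let $X_{e,i}=1$ if $e$ points to $i$, and $0$ otherwise. For directed edges $e,e'$, put

$$M_{e,e'}=\tau^{-k}2^{-k-1}\sum_p\prod_{f\in p}j_f .$$

The sum is over paths $p$ of length $k$ from the head of $e$ to the head of $e'$ such that $e,p,Re'$ is non-backtracking. The matrix $M$ is symmetric. Define

$$S=-t(XX^T-I)-\varepsilon M,\qquad K=R-tI+\varepsilon M,\qquad H=I+tX^TK^{-1}X,$$

where $2t^2=1-\eta$ and $\eta=c_1\varepsilon$.

We will choose, in this order, $c_1$ small, $k$ large, an auxiliary value $t_1<1/\sqrt2$ close to $1/\sqrt2$, and $\varepsilon$ small. All four depend only on $\kappa$ and $\beta$.

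### 2. There are few negative eigenvalues

Replace $(t,\varepsilon)$ by $(zt,z\varepsilon)$, with $0\le z\le1$. For small $\varepsilon$, the matrix $K(z)$ is invertible and

$$\det(R-zS)=\det K(z)\det H(z).$$

Since $H(0)=I$, each negative eigenvalue of $H$ produces a zero of this determinant in $(0,1)$, counted with multiplicity. Such zeros correspond to eigenvalues of $RS$ larger than one. By Schur's inequality, their number is at most $\|(RS)^\ell\|_F^2$. Take $\ell=\lfloor(\ln\ln N)^2\rfloor$.

Consider a row whose neighborhood of radius $(k+1)\ell+1$ is a tree. It has $2^n$ possible entries at distance $n\ge\ell$. Each is a sum over the decompositions of one geodesic into short steps of length $1$ and long steps of length $k+1$. Relative to $t^n$, each long step carries a factor $\pm\varepsilon\tau^{-k}(2t)^{-k-1}\prod_fj_f$.

Square the entry, and group the long steps of the two decompositions into overlapping clusters. An isolated long step contributes $\varepsilon(2t)^{-k-1}$ to the modulus of the expectation. Larger clusters starting at a given position contribute $O_{k,\tau}(\varepsilon^2)$ in total. The expected squared norm of the row is therefore at most

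$$\sum_{n\ge\ell}\Big[(1-c_1\varepsilon)\big(1+2\varepsilon(2t)^{-k-1}+O_{k,\tau}(\varepsilon^2)\big)\Big]^n .$$

The bracket is less than one for large $k$ and small $\varepsilon$. The remaining rows contribute $N^{o(1)}$. Thus w.h.p. the negative eigenspace $\mathcal U$ of $H$ satisfies

$$\dim\mathcal U\le N/\ln^{20}N. \tag{E1}$$

### 3. The negative eigenspace is informative

Put $K_0=R-tI$ and $Y=\sqrt t\,K_0^{-1}X$. Then

$$H=H_0-\varepsilon Y^TMY+\varepsilon^2Y^TMK_0^{-1}MY+O_{k,\tau}(\varepsilon^3),\qquad H_0=\frac{1+2t^2+tA}{1-t^2}.$$

Friedman's bound gives $H_0\succeq c\eta^2$. Let $H_1$ be $H_0$ with $t$ replaced by $t_1<t$, and define

$$v=H_0^{-1}s,\qquad y=Yv,\qquad w=v+\varepsilon H_1^{-1}Y^TMy=:\mathcal Ls .$$

The matrix $\mathcal L$ is computable from the data, and its norm is bounded independently of $N$. The correction term in $w$ will cancel the second-order effect of the noise.

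At fixed parameters, these inverses are uniformly approximable by polynomials in $A$. So every quadratic form below is, up to an arbitrarily small multiple of $N$, a sum of bounded local functions. It concentrates given $(G,s)$, and the neighborhoods of short cycles are negligible. We omit terms $o(N)$.

By (D2), $s^Tv=N\Gamma$, with $\Gamma$ as in (1). Hence $|v|^2\le CN\Gamma/\eta^2$. Expanding gives

$$w^THw=N\Gamma-\varepsilon\,y^TMy+\varepsilon^2y^TMFMy+O_{k,\tau,t_1}\big(\varepsilon\sqrt N|v|+\varepsilon^3|v|^2\big), \tag{E2}$$

where

$$F=K_0^{-1}-Y\big(2H_1^{-1}-H_1^{-1}H_0H_1^{-1}\big)Y^T .$$

*First order.* Since $K_0^{-1}=(R+t)/(1-t^2)$, identity (D2) shows that $y_e$ is $\sqrt t$ times the sum of $(-t)^ds_i$ over the vertices $i$ at distance $d\geq0$ behind the tail of $e$. The empirical mean of $s_{{\rm head}(e)}y_e$ is therefore $-(\Gamma-1)/(3\sqrt t)$. Summing Theorem 2(ii) over the two distances gives

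$$y^TMy=N\,\frac{(\Gamma-1)^2}{3t}\big(1+O(\zeta_k)\big)\ge cN\Gamma^2, \tag{E3}$$

for large $k$ and small $\eta$. The constant $c$ does not depend on $k$.

*Second order, mean part.* For $t_1$ close to $1/\sqrt2$ we have $H_0\preceq2H_1$, and so $F\preceq K_0^{-1}\preceq C$.

Away from short cycles, $\mathbb EM=DPD$. Here $D$ is the diagonal matrix of the spins at the heads, and $P$ is the matrix $M$ with all $j_f$ and $\tau$ replaced by $1$. Let $S_0$ be $S$ at $\varepsilon=0$. The Woodbury formula gives the formal identity

$$\sum_{n\ge0}(RS_0)^nR=K_0^{-1}-YH_0^{-1}Y^T. \tag{E4}$$

Comparing coefficients with (D2) shows that $\|P|_{\mathbf1^\perp}\|\le Ck2^{-k/2}$. The mean part of $y^TMFMy$ is thus at most

$$C\big(N\Gamma^2+k^22^{-k}|v|^2\big).$$

*Second order, noise part.* The remaining expectation is

$$\sum_{e,f,f',e'}y_e\operatorname{Cov}(M_{ef},M_{f'e'})\,F_{ff'}\,y_{e'} .$$

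A nonzero covariance requires the two paths to share an edge. That edge lies on the head side of both $f$ and $f'$. On the infinite tree, the left side of (E4) vanishes at such pairs, because it only connects edges that point away from each other.

On the tree, $F$ differs from (E4) by $Y(I-H_1^{-1}H_0)^2H_0^{-1}Y^T$. The entries of this operator tend to zero as $t_1\to1/\sqrt2$, uniformly for $t_1<t<1/\sqrt2$. This follows from dominated convergence, since $1/(x+2\sqrt2)$ is integrable against the Kesten–McKay spectral measure.

Each row of the sum has $O_k(1)$ nonzero terms, with covariances $O_{k,\tau}(1)$. We can therefore choose $t_1$ so that the noise part is at most $2^{-k}|v|^2$.

*Conclusion.* Insert these bounds in (E2), and use $\eta=c_1\varepsilon$ and $\Gamma\ge c/\eta$. This gives

$$\frac{w^THw}{N\Gamma}\le1-(c-C\varepsilon)\,\varepsilon\Gamma+\frac{Ck^22^{-k}}{c_1^2}+o_\varepsilon(1).$$

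Since $\varepsilon\Gamma\ge c/c_1$, the stated order of choices makes the right side less than $-1$.

The norm of $H$ is bounded, so the projection of $w=\mathcal Ls$ on $\mathcal U$ has squared norm of order $N$. Consequently there is $\alpha=\alpha(\kappa,\beta)>0$ such that, w.h.p., the projection of $s$ on the computable subspace $\mathcal L^T\mathcal U$ has squared norm at least $\alpha N$.

### 4. Extracting the estimator

Form a matrix whose columns are an orthonormal basis of $\mathcal L^T\mathcal U$. Fix a large integer $r$. Set to zero the rows with squared norm above $\ln^{-10}N$, and the rows of vertices whose $r$-neighborhood is not a tree. Call the result $Q$, with rows $Q_i^T$.

By (E1), only $o(N)$ rows are removed. So $\|Q\|\le1$, and $z=Q^Ts/\sqrt N$ satisfies $|z|^2\ge\alpha/2$.

Using the second copy of the observations, put

$$M'_{ii'}=\frac{\tau^{-r}}{3\cdot2^{r-1}}\sum_p\prod_{f\in p}j'_f ,$$

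where the sum is over non-backtracking paths of length $r$ from $i$ to $i'$. By Friedman's bound and (D2), for large $r$,

$$\|Q^T(\mathbb EM')Q-zz^T\|\le\alpha/20 .$$

Split the paths into $O_r(1)$ classes of edge-disjoint paths. Within one class, the fluctuation of $Q^TM'Q$ is a sum of independent bounded centered multiples of the matrices $Q_iQ_{i'}^T+Q_{i'}Q_i^T$. The sum of their squares has norm $O_r(\ln^{-10}N)$. The matrix Hoeffding inequality [23] bounds the probability that this fluctuation exceeds $x$ in norm by $2N\exp(-c_{r,\tau}x^2\ln^{10}N)$. So it is $o(1)$ w.h.p.

A top unit eigenvector $\psi$ of $Q^TM'Q$ therefore satisfies $(\psi^Tz)^2\ge\alpha/4$. The vector $x=\sqrt N\,Q\psi$ obeys

$$|x|^2\le N,\qquad|x^Ts|\ge\tfrac12\sqrt\alpha\,N .$$

Clip its entries to $[-b,b]$, with $b=4/\sqrt\alpha$. This changes $x^Ts$ by at most $N/b$. Finally, draw independent signs $\hat\sigma_i$ whose means are the clipped entries divided by $b$. Then w.h.p.

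$$|\mathrm O(s,\hat\sigma)|\ge\alpha/20 .$$

The algorithm enumerates paths of bounded length and performs linear algebra on matrices of size $O(N)$. It runs in polynomial time, which proves Theorem 1. ∎
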